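# The Number of Deep Local Minimizers of a Smooth Minimax in One Variable

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a minimax problem in one real variable, with a $q$-dimensional cube of indices and data bounded in $C^r$ ($r\ge3$ an integer), the largest possible number of strict local minimizers of depth $\varepsilon$ is shown to be $\varepsilon^{-\theta+o(1)}$. The exponent $\theta$ is an explicit rational number built from binomial coefficients in $r$ and $q$. In several variables the same exponent is sharp for a count in which each minimizer is weighted by the cross-section of its basin.

## 1. Introduction

Fix integers $m\ge1$, $q\ge0$ and $r\ge3$. This paper is about the problem

$$(P)\qquad \text{minimize } F(x):=\max_{\alpha\in Q}f(x,\alpha)\quad\text{subject to } x\in[0,1]^m,$$

where $Q=[0,1]^q$ and $f$ is of class $C^r$ in $(x,\alpha)$. We write $\|f\|_r$ for the largest sup norm of a partial derivative of $f$ of order at most $r$.

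Luu and Oettli [6] give conditions under which a point is a strict local minimizer of order $k$ for a minimax over a compact index set. Such conditions examine one point at a time. We ask how many points can be strict local minimizers for one problem. There may be infinitely many, so we count those of depth $\varepsilon$: those from whose basin one cannot escape without climbing by $\varepsilon$.

Two bounds are available when $m=1$. Since $F$ is semiconvex, a peak of height $\varepsilon$ has width at least $c\sqrt\varepsilon$, and the number is $O(\varepsilon^{-1/2})$. Also, distinct peaks of $F$ come from distinct peaks of $f$, so the estimates for $C^r$ functions of $q+1$ variables (see [2], [12]) give $O(\varepsilon^{-(q+1)/r})$. We know of no better bound in the literature. The closest work is that of Yomdin [11], who studied how the class of functions representable as such maxima depends on smoothness and on the dimension of the index set. Local properties of max-functions are treated in [1], [5], [7].

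We show that the true exponent is the number $\theta=\theta(r,q)$ defined by

$$1-2\theta=\frac{r-2}{r}\cdot\frac{\binom{r-2}{q}}{\sum_{j=0}^{q}\binom{r-1}{j}}. \tag{1.1}$$

For $m=1$ and $\|f\|_r\le1$, the largest possible number of local minimizers of depth $\varepsilon$ is $\varepsilon^{-\theta+o(1)}$, and a single $C^r$ function $f$ attains this rate. For example,

$$\theta(r,0)=\frac1r,\qquad \theta(r,1)=\frac{2(r-1)}{r^2},\qquad \theta(r,2)=\frac{3r^2-7r+6}{r(r^2-r+2)},$$

and $\theta=1/2$ exactly when $q\ge r-1$. For $1\le q\le r-2$ the exponent is strictly smaller than both $1/2$ and $(q+1)/r$. For $m\ge2$ we obtain the same exponent for a weighted count.

The formula comes from two opposing effects of the Hessian of $f$ at the peaks. Each large eigenvalue removes one dimension from the set of peaks at small scales. But a long range of scales containing no eigenvalue crowds the peaks together in the $x$-direction, where they hide one another. The best compromise is the solution of a linear program.

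Section 2 proves the upper bound, using semialgebraic covering arguments of the kind introduced by Yomdin [10]. Section 3 constructs matching examples; it uses Whitney's idea [9] of a flat function that takes many values on a Cantor set. Each section ends with an application to strict local minimizers of order $k$ in one variable. Together these show that such minimizers can be as dense as their neighborhoods permit when $k>1/\theta$, and cannot when $k<1/\theta$.

## 2. An Upper Bound for the Number of Local Minimizers

In this section $c$ and $C$ denote positive constants depending only on $m,q,r$.

**Definition 2.1:** Let $\varepsilon>0$, and let $U$ be the connected component of $x_0$ in $\{x\in[0,1]^m\mid F(x)<F(x_0)+\varepsilon\}$. We call $x_0$ a *local minimizer of depth $\varepsilon$*, with *basin* $U$, if $U$ does not meet the boundary of $[0,1]^m$ and $F>F(x_0)$ on $U\setminus\{x_0\}$.

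Its *floor* is $\{x\in U\mid F(x)\le F(x_0)+\varepsilon/2\}$. Its *weight* is the $(m-1)$-dimensional measure of the projection of the floor along the first axis; for $m=1$ the weight is $1$. We denote by $N(F,\varepsilon)$ the sum of the weights of all local minimizers of depth $\varepsilon$.

Thus for $m=1$, $N(F,\varepsilon)$ is the number of these minimizers. Note that $F=F(x_0)+\varepsilon$ on $\partial U$. Distinct minimizers of depth $\varepsilon$ have disjoint basins, since two basins that meet are nested.

We need three standard facts. The *complexity* of a semialgebraic set bounds the number of variables, and the number and degrees of the polynomials, in a description of it. No restriction is placed on the coefficients. Let $W$ be a semialgebraic subset of a cube of side $t$, of complexity bounded in terms of $q$ and $r$.

**(S1)** $W$ is a union of at most $C$ sets, in each of which any two points are joined by a continuous semialgebraic path of complexity at most $C$. Such a path is piecewise $C^1$, and a polynomial of degree at most $r$ has at most $C$ intervals of monotonicity along it.

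**(S2)** Given $d$ of the coordinates, there is a semialgebraic set $W^*\subset W$, of complexity at most $C$ and dimension at most $d$, with the following property. Every point of $W$ is joined to $W^*$ by a path in $W$, as in (S1), on which these $d$ coordinates are constant.

**(S3)** If $\dim W\le d$ and $K\ge1$, then $W$ can be covered by $CK^d$ cubes of side $t/K$.

The first two follow from cylindrical cell decomposition [4]. For the third see [12, Chapter 5].

Until Theorem 2.6 we take $m=1$, $\|f\|_r\le1$ and $0<\varepsilon\le1/2$. Put $n=q+1$, $\rho=\varepsilon^{1/r}$ and $z=(x,\alpha)$. The coordinates of $z$ are numbered $0,\dots,q$, and $e_0$ is the unit vector in the $x$-direction. An *$\varepsilon$-chain of length $N$* is a sequence $x_0<\dots<x_N$ in $[0,1]$ such that

$$\max_{[x_{j-1},x_j]}F\ \ge\ \max\{F(x_{j-1}),F(x_j)\}+\varepsilon\qquad(j=1,\dots,N).$$

Substitute $\sin^2(\pi\alpha_i/2)$ for $\alpha_i$, and multiply $f$ and $\varepsilon$ by a small constant. We may then assume that $f$ is defined on $[0,1]\times\mathbb R^q$, that its maximum over $\alpha\in\mathbb R^q$ is attained in $Q$, that $\|f\|_r\le1$, and that $H:=-\nabla^2f$ has operator norm at most $1$. Let $\lambda_0(z)\ge\dots\ge\lambda_q(z)$ be the eigenvalues of $H(z)$.

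**Lemma 2.2:** *Suppose $F$ has an $\varepsilon$-chain of length $N\ge1$. Then there are numbers $\ell>0$, $\kappa=\varepsilon/\ell^2$ and $1\ge L_0\ge\dots\ge L_q\ge\rho$, and a set $E\subset[0,1]^n$ with $|E|\ge cN/\log^{q+2}(1/\varepsilon)$, with the following properties. The first coordinates of distinct points of $E$ differ by at least $\ell$, and for all $z\in E$,*

$$\nabla_\alpha f(z)=0,\qquad |f_x(z)|\le\kappa\ell,\qquad H(z)\succeq\kappa e_0e_0^T, \tag{2.1}$$

$$\tfrac12L_i^{r-2}\le\max\{\lambda_i(z),\rho^{r-2}\}\le L_i^{r-2}\qquad(i=0,\dots,q). \tag{2.2}$$

**Proof:** As $F$ is $1$-Lipschitz, the intervals of the chain have lengths in $[\varepsilon,1]$. So for some $\ell$, at least $cN/\log(1/\varepsilon)$ of them have length in $(\ell/2,\ell]$. Keep every third of these. The remaining intervals are at mutual distance at least $\ell$.

For each remaining interval $[a,b]$, maximize $f(x,\alpha)+\frac\kappa2(x-a)^2$ over $[a,b]\times\mathbb R^q$. The added term lies in $[0,\varepsilon/2]$, so the maximum is attained at a point $z$ with $a<x<b$ and $\alpha\in Q$. The first- and second-order conditions at $z$ give (2.1).

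Finally, sort these points by the dyadic ranges of the $q+1$ numbers $\max\{\lambda_i(z),\rho^{r-2}\}$. Let $E$ be the largest class, and let $L_i^{r-2}$ be the maximum of the $i$-th number over $E$. $\square$

We now describe $E$ inside a cube $B\subset[0,1]^n$ of side at most $t$, where $\rho\le t\le1$. Let $T$ be the Taylor polynomial of $f$ of degree $r-1$ at a point of $B$. For some constant $C_0\ge1$ we have on $B$

$$|\nabla f-\nabla T|\le C_0t^{r-1},\qquad \|\nabla^2f-\nabla^2T\|\le C_0t^{r-2}.$$

Put

$$\lambda=2C_0t^{r-2},\qquad \Psi(z)=\lambda z-\nabla T(z),\qquad A(z)=\lambda I-\nabla^2T(z).$$

Then $A$ is the Jacobian matrix of $\Psi$, and $\|A-(H+\lambda I)\|\le\lambda/2$ on $B$. By (2.1), $E\cap B$ lies in the semialgebraic set

$$W:=\Big\{z\in B\ \Big|\ |\nabla_\alpha T|\le C_0t^{r-1},\ \ |T_x|\le C_0t^{r-1}+\kappa\ell,\ \ A\succeq\tfrac\lambda2I+\kappa e_0e_0^T\Big\}.$$

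Along any path in $W$ as in (S1), the variation of $\Psi_i$ is at most $C$ times its oscillation on $W$. Hence

$$\int|\dot\Psi_i|\le Ct^{r-1}\quad(1\le i\le q),\qquad \int|\dot\Psi_0|\le C(t^{r-1}+\kappa\ell). \tag{2.3}$$

Moreover, on $W$,

$$0<\langle e_0,A^{-1}e_0\rangle\le1/\kappa. \tag{2.4}$$

Indeed, $u=A^{-1}e_0$ satisfies $u_0=\langle u,Au\rangle\ge\kappa u_0^2$. The same argument applies to every principal submatrix of $A$ that contains the index $0$.

The next lemma says that a cube contains few points of $E$ when its size is far from all the $L_i$.

**Lemma 2.3:** *Let $\Delta(t):=\max_i\min\{L_i/t,\,t/L_i\}$. Then*

$$|E\cap B|\le C\Big(1+(t/\rho)^{r/2}\Delta(t)^{(r-2)/2}\Big).$$

**Proof:** Let $z\in E\cap B$, and let $v_0,\dots,v_q$ be orthonormal eigenvectors of $H(z)$. By (2.1), $\kappa\langle e_0,v_i\rangle^2\le\lambda_i$. Therefore

$$|(H+\lambda I)^{-1}e_0|^2\le\frac1\kappa\sum_i\frac{\lambda_i}{(\lambda_i+\lambda)^2}\le\frac{C\,\Delta(t)^{r-2}}{\kappa\,t^{r-2}}.$$

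For the last step, use $\lambda_i\le L_i^{r-2}$ when $L_i\le2t$. When $L_i>2t$, use $\lambda_i\ge L_i^{r-2}/2$, which then follows from (2.2).

Since $\|A^{-1}(H+\lambda I)\|\le2$, the set $E\cap B$ lies in

$$W':=\{z\in W\mid |A^{-1}e_0|\le\Omega\},\qquad \Omega:=C(\kappa t^{r-2})^{-1/2}\Delta(t)^{(r-2)/2}.$$

Along a path in $W'$ we have $\dot\Psi=A\dot z$, and so $\dot x=\langle A^{-1}e_0,\dot\Psi\rangle$. By (2.4),

$$|\dot x|\le\Omega\sum_{i\ge1}|\dot\Psi_i|+\min\{\Omega,1/\kappa\}\,|\dot\Psi_0|.$$

By (2.3), $x$ varies by at most $C(\Omega t^{r-1}+\ell)$ on each of the pieces of $W'$ given by (S1). The first coordinates of $E$ are $\ell$-separated, so $|E\cap B|\le C(1+\Omega t^{r-1}/\ell)$. This is the assertion, because $\sqrt\kappa\,\ell=\rho^{r/2}$. $\square$

On the other hand, each eigenvalue removes one dimension from $E$ at scales below $L_i$.

**Lemma 2.4:** *For every $\eta>0$ there is $C_\eta$, depending only on $q,r,\eta$, such that for $\rho\le t\le1$ the set $E$ can be covered by*

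$$C_\eta\,\rho^{-\eta}\prod_{i=0}^q\max\{L_i,t\}^{-1}$$

*cubes of side at most $t$ contained in $[0,1]^n$.*

**Proof:** Let $K\ge2$ be an integer, let $B$ have side $t\ge\rho$, and let $j$ be the number of indices $i$ with $L_i\ge K^2t$. Divide $B$ into $K^n$ equal subcubes. We claim that $E$ meets at most $CK^{n-j}$ of them, with $C$ independent of $K$. We may assume $j\ge1$.

Let $z\in E\cap B$. By (2.2), $A(z)$ has $j$ eigenvalues at least $\mu:=K^2t^{r-2}/2$. Thus $A(z)\succeq\mu VV^T$, where $V$ has $j$ orthonormal columns. By the Cauchy–Binet formula, some $j\times j$ submatrix of $V$ has squared determinant at least $\binom nj^{-1}$. Its singular values are at most $1$, so all of them are at least $\binom nj^{-1/2}$. Hence $z$ belongs to one of the sets

$$W_J:=\Big\{z\in W\ \Big|\ A_J(z)\succeq\tbinom nj^{-1}\mu I\Big\},\qquad |J|=j,$$

where $A_J$ is the principal submatrix indexed by $J$.

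Consider a path in $W_J$, as in (S1), on which the coordinates outside $J$ are constant. On it $\dot z_J=A_J^{-1}\dot\Psi_J$ and $\|A_J^{-1}\|\le C/\mu$. If $0\in J$, then (2.4) also gives

$$|A_J^{-1}e_0|^2\le\|A_J^{-1}\|\,\langle e_0,A_J^{-1}e_0\rangle\le \frac{C}{\mu\kappa}.$$

By (2.3), the length of the path is at most

$$\frac{Ct^{r-1}}{\mu}+\frac{C\kappa\ell}{\sqrt{\mu\kappa}}\le\frac{Ct}{K^2}+\frac{Ct}{K}\sqrt{\frac{\varepsilon}{t^r}}\le\frac{Ct}{K}.$$

By (S2), $W_J$ lies within distance $Ct/K$ of a set of bounded complexity and dimension at most $n-j$. The claim now follows from (S3).

Given $t\in[\rho,1]$, let $h\ge0$ be the least integer with $K^{-h}\le t$. Apply the claim successively to cubes of sides $1,K^{-1},\dots,K^{1-h}$. The index $i$ contributes a factor $K$ in at most $\min\{h,\,3+\log_K(1/L_i)\}$ of these steps. So $E$ is covered by at most

$$C^hK^{3n}\prod_i\max\{L_i,t\}^{-1}$$

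cubes of side $K^{-h}$. Choose $K$ with $C\le K^\eta$. Then $C^h\le(K/\rho)^\eta$. $\square$

It remains to find the worst position of the scales $L_i$.

**Lemma 2.5:** *Let $0\le u_0\le\dots\le u_q\le1$, and suppose that for all $u\in[0,1]$,*

$$\nu\le\sum_{i=0}^q\min\{u_i,u\}+\max\Big\{0,\ \frac r2(1-u)-\frac{r-2}2\min_i|u_i-u|\Big\}. \tag{2.5}$$

*Then $\nu\le r\theta$.*

**Proof:** Put $d=r-2\nu$. Taking $u=0$ gives

$$(r-2)u_0\le d. \tag{2.6}$$

In particular $d\ge0$, which settles the case $q\ge r-1$. Let $q\le r-2$.

For $1\le i\le q-1$ take $u=(u_{i-1}+u_i)/2$. The second entry of the maximum in (2.5) is then nonnegative, because $u_i\le1$. Rearranging gives

$$(r-2-q+i)\,u_i\le d+2\sum_{j<i}u_j+(q-i)\,u_{i-1}. \tag{2.7}$$

Taking $u=1$ gives $\nu\le1+\sum_{j<q}u_j$, that is,

$$r-2\le d+2\sum_{j<q}u_j. \tag{2.8}$$

Define $b_j=\binom{r-2}{j}$ and $s_i=b_q+2(b_{q-1}+\dots+b_{q-i})$ for $0\le i\le q$. Pascal's rule gives $s_q=\sum_{j\le q}\binom{r-1}{j}$. We have

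$$(r-2-q+i)\,s_i=(r-2)b_q+2\sum_{j<i}s_j+(q-i)\,s_{i-1}\qquad(1\le i\le q). \tag{2.9}$$

For $i=1$ this reduces to $(r-1-q)b_{q-1}=qb_q$. The difference between the equations for $i+1$ and $i$ reduces to $(r-1-q+i)b_{q-i-1}=(q-i)b_{q-i}$. Both identities are immediate.

All coefficients in (2.7) are positive. So (2.6), (2.7) and (2.9) give, by induction,

$$u_i\le\frac{d\,s_i}{(r-2)b_q}\qquad(0\le i<q).$$

Insert this in (2.8) and use (2.9) with $i=q$, a step not needed when $q=0$. We get $r-2\le d\,s_q/b_q$. By (1.1) this says $d\ge r(1-2\theta)$. $\square$

Equation (2.9) with $i=q$ also shows that $r\theta=\sum_{i=0}^qs_i/s_q$. Hence $\theta<(q+1)/r$ for $1\le q\le r-2$, as stated in the introduction.

**Theorem 2.6:**

*Let $m\ge1$ and $\eta>0$. There is a constant $C_\eta$, depending only on $m,q,r,\eta$, such that*

$$N(F,\varepsilon)\le C_\eta\,\varepsilon^{-\theta-\eta}$$

*whenever $\|f\|_r\le1$ and $0<\varepsilon\le1/2$.*

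**Proof:** First let $m=1$, and suppose $F$ has an $\varepsilon$-chain of length $N\ge1$. Take $E$ from Lemma 2.2, and write $L_i=\rho^{u_i}$ and $t=\rho^u$. Multiply the bounds of Lemmas 2.3 and 2.4. This shows that, for a suitable constant $C'_\eta$, the number $\nu$ defined by $|E|=C'_\eta\rho^{-\nu-\eta}$ satisfies (2.5) for all $u\in[0,1]$. By Lemma 2.5, $|E|\le C'_\eta\varepsilon^{-\theta-\eta/r}$. Absorbing the logarithms, we obtain

$$N\le C_\eta\,\varepsilon^{-\theta-\eta}. \tag{2.10}$$

Now let $m$ be arbitrary. Consider a segment across $[0,1]^m$ parallel to the first axis. On it choose one point from each floor that it meets. Two consecutive chosen points lie in disjoint basins, so between them the segment crosses the boundary of each of these basins. At such a crossing, $F$ exceeds its value at the corresponding chosen point by at least $\varepsilon/2$.

The chosen points therefore form an $(\varepsilon/2)$-chain for the restriction of $F$ to the segment. By (2.10) there are at most $C_\eta\varepsilon^{-\theta-\eta}$ of them, after enlarging $C_\eta$. Integrating over all these segments gives the theorem. $\square$

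We apply this to the strict local minimizers of order $k$ of [6, Definition 3.1]. Let $m=1$, and fix $k\ge1$ and $\sigma>0$. Let $M(F,R)$ be the number of points $x_0\in[R,1-R]$ such that

$$F(x)>F(x_0)+\sigma|x-x_0|^k\qquad\text{for }0<|x-x_0|\le R.$$

Two such points are more than $R$ apart, so $M(F,R)\le1/R$. Each of them has depth $\sigma R^k$, and Theorem 2.6 yields the following.

**Corollary 2.7:**

*For $m=1$ and every $\eta>0$, we have $M(F,R)=O(R^{-k\theta-\eta})$ as $R\to0$, uniformly for $\|f\|_r\le1$. In particular, $M(F,R)=o(1/R)$ if $k<1/\theta$.*

## 3. Sharpness of the Bound

The examples are built by induction on $q$. In this section the constants may also depend on the exponents $\gamma$, $\tilde\gamma$ and $p$ introduced below.

**Definition 3.1:** A number $\gamma>0$ is *$q$-admissible* if there are constants $c,C>0$ with the following property. For every small $\kappa>0$, with $\ell=\kappa^\gamma$, there are a function $g\in C^\infty(\mathbb R^{1+q})$ with $\|g\|_r\le C$ and a $c\ell$-separated set $\Lambda\subset[0,1]$ with $|\Lambda|\ge c/\ell$ such that

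(i) $g(x,\alpha)\ge c\kappa\min\{\operatorname{dist}(x,\Lambda),\ell\}^2$ for all $(x,\alpha)$;

(ii) for each $y\in\Lambda$ there is $\alpha\in[0,1]^q$ with $g(x,\alpha)\le C\kappa(x-y)^2$ for $|x-y|\le\ell$.

**Lemma 3.2:**

*(a) The number $1/(r-2)$ is $0$-admissible.*

*(b) Let $1\le q\le r-1$ and $0<p<q$. If $\tilde\gamma$ is $(q-1)$-admissible, then the number $\gamma$ defined by*

$$(r-1-p)(2\gamma+1)=\frac{r(r-1)}{r-2}+p\,(2\tilde\gamma+1) \tag{3.1}$$

*is $q$-admissible.*

**Proof:** (a) Take a smooth function $\psi$ supported in $(-\frac12,\frac12)$, with $\psi(0)=1$ and $0\le\psi(u)\le1-u^2$ on that interval. Put $\Lambda=\ell\mathbb Z\cap[0,1]$ and

$$g(x)=\ell^r\Big(1-\sum_{y\in\Lambda}\psi\big((x-y)/\ell\big)\Big).$$

Since $\kappa=\ell^{r-2}$, all requirements hold.

(b) Given a small $\kappa$, define

$$L=\kappa^{1/(r-2)},\qquad \delta=L^{(r-1)/(r-1-p)},\qquad \tilde\kappa=(\delta/L)^{r-2},\qquad \tilde\ell=\tilde\kappa^{\tilde\gamma}.$$

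Then $\delta<L$, and $\tilde\kappa\to0$ as $\kappa\to0$. Direct computation gives

$$\kappa L=\delta^{r-1-p},\qquad \kappa\tilde\kappa=\delta^{r-2},\qquad \tilde\kappa\delta=L\delta^p,\qquad \ell=\tilde\kappa\delta\tilde\ell, \tag{3.2}$$

the last relation being equivalent to (3.1). Let $\tilde g\in C^\infty(\mathbb R^q)$ and $\tilde\Lambda$ be given by Definition 3.1 for $q-1$ and $\tilde\kappa$. We shall insert small copies of $\tilde g$ at the points of a finite set $Z$.

*The set $Z$.* Let $\beta=2^{q/p}>2$, and let $h$ be the integer with $\beta^{-h-1}<\delta\le\beta^{-h}$. Number the elements $\omega$ of $\{0,1\}^q$ by the integers $[\omega]=0,\dots,2^q-1$. For $\omega_1,\dots,\omega_h\in\{0,1\}^q$ put

$$a=\frac12\sum_{i=1}^h\beta^{-i}\omega_i,\qquad \phi(a)=\frac12\sum_{i=1}^h2^{-qi}[\omega_i].$$

Let $\Gamma\subset[0,\frac12]^q$ be the set of these points $a$. If the digits of $a$ and $a'$ first differ at place $i$, then $|a-a'|\ge c\beta^{-i}$ and $|\phi(a)-\phi(a')|\le2^q\beta^{-pi}$. Consequently:

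- $\Gamma$ is $c\delta$-separated and has at least $c\delta^{-p}$ points;
- the values $\phi(a)\in[0,\frac12)$ are distinct and $\frac12\delta^p$-separated;
- $|\phi(a)-\phi(a')|\le C|a-a'|^p$ for all $a,a'\in\Gamma$.

Let $Z$ consist of the points $z=(\xi,a)$ with $a\in\Gamma$ and $\xi=L(j+\phi(a))$, where $j$ is an integer with $0\le j\le1/(2L)$. Then $Z$ is $c\delta$-separated, $|Z|\ge c/(L\delta^p)$, and the first coordinates of $Z$ are $\frac12L\delta^p$-separated. For $z,z'\in Z$ we claim that

$$\kappa|\xi-\xi'|\le C|z-z'|^{r-1}. \tag{3.3}$$

If $|z-z'|\ge L/2$, this follows from $\kappa=L^{r-2}$. Otherwise $j=j'$, and

$$\kappa|\xi-\xi'|\le C\kappa L|a-a'|^p=C\delta^{r-1-p}|a-a'|^p\le C|a-a'|^{r-1}.$$

*A nonnegative extension.* For $z=(\xi,a)\in Z$ put

$$w_z(x,\alpha)=x-\xi-\tilde\kappa(\alpha_1-a_1),\qquad T_z=\kappa w_z^2.$$

The difference $D=w_z-w_{z'}$ is a constant with $|D|\le2|z-z'|$. By (3.2), (3.3) and the separation of $Z$,

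$$\kappa|D|\le C|z-z'|^{r-1}+\delta^{r-2}|z-z'|\le C|z-z'|^{r-1}.$$

The function $T_z-T_{z'}=\kappa D\,(w_z+w_{z'})$ is affine. Its value at $z$ is $O(|z-z'|^r)$, and its gradient is $O(|z-z'|^{r-1})$.

Thus the polynomials $T_z$ satisfy the hypotheses of Whitney's extension theorem for $C^{r-1,1}$ [8, Chapter VI, §2.3], with bounded constants. The extension $g_1$ constructed there glues the $T_z$ by nonnegative cutoff functions on Whitney cubes, using on each cube a nearest point of $Z$. Hence $g_1\ge0$, and $g_1=T_z$ on a ball of radius $c\delta$ about each $z\in Z$. In particular $g_1\in C^\infty$ and $\|g_1\|_r\le C$.

*The function $g$.* Take a smooth $\chi:\mathbb R^{1+q}\to[0,1]$ that equals $1$ on $[-1,1]^{1+q}$ and is supported in $[-2,2]^{1+q}$. Put $\delta'=c'\delta$ and $\chi_z=\chi((\cdot-z)/\delta')$. Choose the constant $c'\le1/4$ so small that the $\chi_z$ have disjoint supports, contained in the balls just mentioned. Define

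$$g=g_1+\kappa\ell^2\Big(1-\sum_{z\in Z}\chi_z\Big)+\delta^r\sum_{z=(\xi,a)\in Z}\chi_z\,\tilde g\Big(\frac{\alpha-a}{\delta'}\Big),$$

$$\Lambda=\{\xi+\tilde\kappa\delta'\tilde y\mid(\xi,a)\in Z,\ \tilde y\in\tilde\Lambda\}.$$

By (3.2), $\kappa\ell^2=\delta^r\tilde\kappa\tilde\ell^2\le\delta^r$, so $\|g\|_r\le C$. Also $\tilde\kappa\delta'\le\frac14L\delta^p$. Therefore $\Lambda$ is $c\ell$-separated, has at least $c/\ell$ points, and lies in $[0,1]$ for small $\kappa$.

We check (i). Outside the supports of the $\chi_z$ we have $g\ge\kappa\ell^2$. On the support of $\chi_z$ put $\tilde x=(\alpha_1-a_1)/\delta'$ and $y=\xi+\tilde\kappa\delta'\tilde x$. Then

$$g_1=\kappa(x-y)^2,\qquad \operatorname{dist}(y,\Lambda)\le\tilde\kappa\delta\operatorname{dist}(\tilde x,\tilde\Lambda),\qquad \delta^r\tilde\kappa=\kappa(\tilde\kappa\delta)^2.$$

Property (i) for $\tilde g$ now gives

$$g\ge\kappa(x-y)^2+c\kappa\min\{\operatorname{dist}(y,\Lambda),\ell\}^2\ge c\kappa\min\{\operatorname{dist}(x,\Lambda),\ell\}^2.$$

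For (ii), let $y=\xi+\tilde\kappa\delta'\tilde y\in\Lambda$. Choose $\tilde\alpha\in[0,1]^{q-1}$ with $\tilde g(\tilde y,\tilde\alpha)=0$, and put $\alpha=a+\delta'(\tilde y,\tilde\alpha)\in[0,1]^q$. If $|x-y|\le\ell$ and $\kappa$ is small, then $|x-\xi|\le2\tilde\kappa\delta\le\delta'$. Hence $\chi_z(x,\alpha)=1$ and $g(x,\alpha)=\kappa(x-y)^2$. $\square$

**Lemma 3.3:** *For every $q\ge0$ there are $q$-admissible numbers $\gamma$ with $\gamma/(2\gamma+1)$ arbitrarily close to $\theta(r,q)$.*

**Proof:** For $q\le r-2$ put $G_q=1/(1-2\theta(r,q))$. Then $G_0=r/(r-2)$. From (1.1) and the identities

$$(r-1-q)\binom{r-2}{q-1}=q\binom{r-2}{q},\qquad q\binom{r-1}{q}=(r-1)\binom{r-2}{q-1},$$

we obtain

$$(r-1-q)\,G_q=\frac{r(r-1)}{r-2}+q\,G_{q-1}\qquad(1\le q\le r-2).$$

Compare this with (3.1) and let $p\uparrow q$. By induction, $2\gamma+1$ can be made arbitrarily close to $G_q$, which is the assertion.

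For $q=r-1$, (3.1) gives $\gamma\to\infty$ as $p\uparrow q$, so $\gamma/(2\gamma+1)\to1/2$. For larger $q$, let $g$ be independent of the additional variables. $\square$

The maximum of $-g$ over $Q$ has a valley between any two neighboring points of $\Lambda$. A small tilt makes many of these valleys contain a strict minimizer with quadratic growth. The argument is a one-dimensional form of Jensen's lemma [3, Lemma A.3].

**Lemma 3.4:** *Let $m=1$, and let $\gamma$ be $q$-admissible. For every small $\ell$ there is a smooth $f$, with $\|f\|_r\le1$ on $[-1,2]\times Q$, for which at least $c/\ell$ points $x^*\in[c\ell,1-c\ell]$ satisfy*

$$F(x)\ge F(x^*)+c\,\ell^{1/\gamma}(x-x^*)^2\qquad\text{for }|x-x^*|\le c\ell. \tag{3.4}$$

**Proof:** Take $g$ and $\Lambda$ from Definition 3.1 with $\kappa=\ell^{1/\gamma}$, and put $G(x)=\max_{\alpha\in Q}(-g(x,\alpha))$. At least $c/\ell$ of the intervals $[y,y']$ between neighboring points of $\Lambda$ have length at most $C_1\ell$, for a suitable constant $C_1$. Fix one of them.

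By (i), $G\le-c_1\kappa\ell^2$ at its midpoint. By (ii), $G\ge-c_1\kappa\ell^2/4$ within distance $c_2\ell$ of its endpoints. Let $\tau>0$ be a small constant. For $|v|\le\tau\kappa\ell$, let $x(v)$ be the least minimizer on $[y,y']$ of

$$G(x)+v(x-y)-\tfrac12\tau\kappa(x-y)^2.$$

For small $\tau$, the point $x(v)$ is at distance at least $c_2\ell$ from both endpoints. With $w(v)=v-\tau\kappa(x(v)-y)$, minimality can be rewritten as

$$G(x)+w(v)x\ \ge\ G(x(v))+w(v)x(v)+\tfrac12\tau\kappa\,(x-x(v))^2\qquad(x\in[y,y']).$$

The function $x(v)$ is nonincreasing, so $w(v')-w(v)\ge v'-v$ for $v'>v$. Hence the values $w(v)$ fill a set of measure at least $2\tau\kappa\ell$ inside the interval $|w|\le(1+C_1)\tau\kappa\ell$. This last interval does not depend on $[y,y']$. By averaging, one number $w$ is such a value for a fixed proportion of the intervals $[y,y']$. Take $f$ to be a suitable constant multiple of $-g(x,\alpha)+wx$. $\square$

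**Theorem 3.5:**

*(a) For every $m\ge1$,*

$$\lim_{\varepsilon\to0}\frac{\log\sup\{N(F,\varepsilon)\mid\|f\|_r\le1\}}{\log(1/\varepsilon)}=\theta(r,q).$$

*(b) For $m=1$ there is a single function $f$ of class $C^r$ with*

$$\lim_{\varepsilon\to0}\frac{\log N(F,\varepsilon)}{\log(1/\varepsilon)}=\theta(r,q).$$

**Proof:** The upper bounds are given by Theorem 2.6.

(a) Let $m=1$. A point satisfying (3.4) has depth $c\ell^{2+1/\gamma}$. So for every small $\varepsilon$, Lemma 3.4 gives an $f$ with $N(F,\varepsilon)\ge c\,\varepsilon^{-\gamma/(2\gamma+1)}$. Now apply Lemma 3.3.

For $m\ge2$ write $x=(x_1,x')$, and let $o$ be the center of $[0,1]^{m-1}$. Take a one-variable example $f_1$ for the depth $2\varepsilon$, and put

$$f(x,\alpha)=\tfrac12f_1(x_1,\alpha)+4\varepsilon|x'-o|^2.$$

Then $\|f\|_r\le1$ for small $\varepsilon$. Each minimizer $x^*$ of depth $2\varepsilon$ for $f_1$ yields a minimizer $(x^*,o)$ of depth $\varepsilon$ for $f$. Its floor contains all points $(x^*,x')$ with $|x'-o|\le8^{-1/2}$, so its weight is at least $c$.

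(b) By Lemmas 3.3 and 3.4, for all large $j$ there is $f_j$, with $\|f_j\|_r\le1$ on $[-1,2]\times Q$, whose problem has at least $2^{j(\theta-\eta_j)}$ local minimizers of depth $2^{-j}$, where $\eta_j\to0$.

Multiply each $f_j$ by a fixed cutoff function of $x$ that equals $1$ on $[0,1]$ and is supported in $(-1,2)$. Then rescale $x$ so that the supports lie over consecutive disjoint subintervals of $[0,1]$ of lengths $cj^{-2}$, and multiply by $j^{-2r-1}$. The resulting functions have $C^r$ norms $O(1/j)$ and disjoint supports, so their sum $f$ is of class $C^r$. It satisfies

$$N\big(F,\,j^{-2r-1}2^{-j}\big)\ge2^{j(\theta-\eta_j)}.$$

For $m=1$ the count $N(F,\varepsilon)$ is nonincreasing in $\varepsilon$, and (b) follows. $\square$

The same examples show that the threshold in Corollary 2.7 is the correct one.

**Corollary 3.6:**

*Let $m=1$, $\sigma>0$ and $k>1/\theta$. There is $c>0$ such that for every small $R$, some $f$ with $\|f\|_r\le1$ has $M(F,R)\ge c/R$.*

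**Proof:** By Lemma 3.3 there is an admissible $\gamma$ with $2+1/\gamma<k$. Apply Lemma 3.4 with $c\ell=R$. For small $R$ we have $c\ell^{1/\gamma}s^2>\sigma s^k$ whenever $0<s\le R$. So every point satisfying (3.4) is counted by $M(F,R)$. $\square$

**Remarks:** ($\alpha$) Theorem 2.6 also holds when the index set is a compact smooth $q$-dimensional manifold, with a constant depending on the manifold. Cover it by finitely many images of $[0,1]^q$, and in Lemma 2.2 keep the maximizers belonging to the most frequent one.

($\beta$) Estimate (2.10) applies to constraints as well. Consider a constraint $\max_{\alpha\in Q}f(x,\alpha)\le0$ on $[0,1]$, with $f$ of class $C^r$. A set of feasible points, any two of which are separated by a violation of at least $\varepsilon$, has $O(\varepsilon^{-\theta-\eta})$ elements for every $\eta>0$.

($\gamma$) We have not determined the factor $\varepsilon^{o(1)}$ in Theorem 3.5, the behavior of $M(F,R)$ at $k=1/\theta$, or the exponent of the unweighted number of local minimizers when $m\ge2$.
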